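# INDUCTION METHODS WITHOUT PARADOXICALITY: GEOMETRY FROM ENTANGLED OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

*Keywords*: Induction method; Linguistic invariance; Goodman's paradox; Homeomorphism; Linking; Rigidity.

## 1. INTRODUCTION

An induction method draws general conclusions from finitely many observations. The observations must be recorded in some language, and the conclusions ought not to depend on which one. Goodman [1] showed that ordinary induction fails this test, and Samochwalov [2] turned the difficulty into an impossibility theorem. Vityaev and Novikov [3] gave it a geometric form: if observations are points of $R^n$, $n\ge2$, and changes of language are homeomorphisms, then no non-trivial method is invariant. They hoped that the paradox could be removed by revising the basic notions and using a priori knowledge of a special kind.

The usual remedy is to admit fewer languages. There are consistent learning rules invariant under monotone changes of the coordinates [4] or under affine maps [5]. In this paper we keep all homeomorphisms and revise the notion of an observation. An object has a feature vector $x$, drawn from an unknown law $P$. The instrument records a compact set $x+\xi$, such as a stroke, a loop or the trace of a trembling pointer. The error $\xi$ is bounded and independent of $x$, and its law is known and isotropic. An invariant method sees only the topological type of the family of records.

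Suppose that $n\ge 2$ and that $\xi$ is a uniformly rotated copy of an **arbitrary compact set**. We prove that exactly one of two things happens (Theorem 2).

* The conclusions of every invariant method have the same distribution for all absolutely continuous $P$. Nothing can be learned.
* One invariant method recovers $P$ up to an isometry, together with the Euclidean distances between suitable centres of the records. It does so for every $P$ whose density changes by at most a bounded factor over unit distances.

In the second case, invariance under all homeomorphisms loses no more of $P$ than invariance under isometries does. If the instrument also adds an independent displacement of a specified law, the restrictions on $P$ disappear (Consequence 1).

We also locate the boundary between the two cases, now allowing random shapes (Theorem 3). For closed smooth $k$-dimensional records, the second case holds exactly when $n\le2k+1$. For Brownian traces it holds exactly when $n\le3$. The point observations of Ref. 3 are the case $k=0$.

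The closest positive results concern structures defined by distances between points. Beckman and Quarles [6] proved that a self-map of $R^n$, $n\ge2$, preserving unit distance is an isometry. Bonato and Janssen [7] showed that isomorphisms of dense geometric graphs preserve the integer parts of distances, and such maps were classified in Ref. 8. In Refs. 9 and 10, geometry is estimated from a random graph whose edge probabilities are a function of distance.

Our situation differs in that entanglement depends on hidden shapes and orientations. It need not be monotone or continuous in the positions, and it may involve more than two records. The main step is therefore a rigidity theorem for measurable motion-invariant relations of finite range under which almost any two shapes can be related (Theorem 1). We take the use of graph distance from Refs. 7 and 8, but here it determines positions only up to a bounded error. To remove that error we use the fact that a small rotation about a remote point looks like two different translations in two different places.

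## 2. THE OBSERVATION AND INDUCTION METHOD DEFINITIONS

Throughout, $n\ge2$. A *motion* is an orientation-preserving isometry of $R^n$. The group of motions is denoted by $G$ and its Haar measure by $dg$. We write $T_v$ for translation by $v$, and $B(x,t)$ for a closed ball.

Let $M$ be the compact space of non-empty compact subsets of $B(0,1)$ with the Hausdorff metric, and let $Y=R^n\times M$. For $y=(x,\xi)\in Y$ we call $x_y=x$ the *base point* and $x+\xi$ the *record*. A motion $g$ with linear part $R$ acts on $Y$ by $g(x,\xi)=(gx,R\xi)$.

**Definition 1.** An *error law* is an $SO(n)$-invariant Borel probability $\nu$ on $M$. Given a law $P$ on $R^n$, the *objects* $y_i=(x_i,\xi_i)$ are independent with law $P\otimes\nu$. The *protocol* is
$$pr_m=(x_1+\xi_1,\dots,x_m+\xi_m).$$

The measure $\lambda=\mathrm{Lebesgue}\otimes\nu$ on $Y$ is $G$-invariant.

**Definition 2.** An *induction method* is a sequence of Borel maps $f_m$ from $m$-tuples of non-empty compact sets to a measurable space of conclusions. It is *invariant* if
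$$f_m(F(A_1),\dots,F(A_m))=f_m(A_1,\dots,A_m)$$
for all tuples and every homeomorphism $F$ of $R^n$. A method may depend on $\nu$, but not on $P$.

Our conclusions will be numbers, labels, or laws on an auxiliary copy of $R^n$. An invariant method need not know the language in which Definition 1 holds. The records may reach it through any homeomorphism, even one chosen after the sample is drawn.

**Definition 3.** For an integer $a\ge1$, let $\mathcal P_a$ be the set of laws having a density $p$ with $p(x)\le a\,p(x')$ for almost all pairs such that $|x-x'|\le1$. A law is *moderate* if it belongs to some $\mathcal P_a$.

The densities in $\mathcal P_a$ are uniformly bounded and positive almost everywhere. By chaining the inequality, for each $t>0$ the ratio $P(B(x,t))/p(x)$ lies almost everywhere between two positive constants depending on $a,t,n$.

## 3. THE ENTANGLEMENT DEFINITION

**Definition 4.** A *cell* is an open subset of $R^n$ homeomorphic to $R^n$. A finite family of compact sets is *split* if its members lie in pairwise disjoint cells. A *tangle* is a family which is not split, although all its proper subfamilies are.

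Being split is an open condition, and it is invariant under homeomorphisms. The first statement says that a split family carries no information about positions.

**Statement 1.** If the families $(A_i)$ and $(A_i+v_i)$ are both split, then some homeomorphism of $R^n$ agrees with $T_{v_i}$ on $A_i$ for every $i$.

**Proof.** Let a compact set $A$ lie in a cell $U$, and let $B(b,2t)\subset U$. Since $U$ is a cell, there is a homeomorphism $h$ with compact support in $U$ such that $h(A)\subset B(b,t)$. Put $s(x)=b+\varepsilon x$. For small $\varepsilon$, the map $s$ agrees on $B(b,t)$ with a homeomorphism $s_1$ supported in $B(b,2t)$, and $sh^{-1}s^{-1}$ is supported in $B(b,t)$. Thus $(sh^{-1}s^{-1})s_1h$ is supported in $U$ and equals $s$ on $A$.

Doing this in disjoint cells gives a homeomorphism $F_1$ with $F_1(x)=b_i+\varepsilon x$ for $x\in A_i$. In the same way we obtain $F_2$ with $F_2(x+v_i)=b_i'+\varepsilon x$ for $x\in A_i$. The points $b_i,b_i'$ do not depend on $\varepsilon$.

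As $n\ge2$, the points $b_i$ can be moved smoothly to the points $b_i'$ without collisions. Extend their velocities to a compactly supported vector field which is constant near each moving point. Its flow gives a homeomorphism $F_3$ equal to $T_{b_i'-b_i}$ near $b_i$. For small $\varepsilon$, the map $F_2^{-1}F_3F_1$ is the required one. ■

**Statement 2.** The base points of a tangle of $r$ records are within distance $2r$ of each other.

**Proof.** Otherwise their projections on some line have a gap longer than 2. A hyperplane then strictly separates the records into two non-empty groups, each of which is split. Map $R^n$ homeomorphically onto each open half-space, fixing the group that lies in it. The images of the cells of the two groups show that the whole family is split. ■

**Definition 5.** The law $\nu$ is *loose* if, for every $m$, the records of $\lambda^m$-almost every tuple are split.

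Otherwise let $r\ge2$ be the least $m$ for which this fails. Put $\Gamma(y,z)=1$ if the records of $y,z,y_3,\dots,y_r$ form a tangle for a set of $(y_3,\dots,y_r)$ of positive $\lambda^{r-2}$-measure, and put $\Gamma(y,z)=0$ if not. For $r=2$, the equality $\Gamma(y,z)=1$ means simply that the two records are not split. The law $\nu$ is *entangling* if it is not loose and
$$\int_G\Gamma\big((0,\xi),\,g(0,\eta)\big)\,dg>0\qquad\text{for }\nu\otimes\nu\text{-almost all }(\xi,\eta).\tag{1}$$

The function $\Gamma$ is Borel, symmetric and $G$-invariant. It vanishes when $|x_y-x_z|>2r$.

**Statement 3.** Let $K\in M$, and let $\nu$ be the law of $RK$ with $R$ uniform in $SO(n)$. Then $\nu$ is either loose or entangling.

**Proof.** The integral in (1) does not change when $\xi$ and $\eta$ are rotated separately, so it is almost surely constant. If $\nu$ is not loose, then by minimality of $r$ the tangles have positive $\lambda^r$-measure. By Fubini's theorem the constant is positive. ■

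## 4. THE RIGIDITY OF INVARIANT RELATIONS

The origin of $\Gamma$ plays no part in this section. Here $M$ may be any compact metric space with a continuous action of $SO(n)$ and an invariant probability $\nu$. The function $\Gamma:Y\times Y\to\{0,1\}$ may be any symmetric $G$-invariant Borel function that satisfies (1) and vanishes when $|x_y-x_z|$ exceeds some constant $D$. The constants $C_0,\dots,C_3$ depend only on these data.

A measure $\pi$ on $Y\times Y$ *preserves* $\Gamma$ if $\Gamma(y,z)=\Gamma(y',z')$ for $\pi\otimes\pi$-almost all $((y,y'),(z,z'))$. Let $\Pi$ be the set of probabilities that preserve $\Gamma$ and have marginals $P\otimes\nu$ and $P'\otimes\nu$ for some moderate $P,P'$. We write $y=(x,\xi)$ and $y'=(x',\xi')$.

**Theorem 1.** There is a bounded Borel map $\varphi:M\to R^n$ with the following property. For every $\pi\in\Pi$ there is an isometry $I_\pi$ which carries $P$ to $P'$ and satisfies
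$$x'+\varphi(\xi')=I_\pi\big(x+\varphi(\xi)\big)\qquad\pi\text{-almost surely}.\tag{2}$$
Moreover, for each $R\in SO(n)$ we have $\varphi(R\xi)=R\varphi(\xi)$ almost everywhere.

We need three lemmas. The first is an analogue of Burago's bounded-error estimate for periodic metrics [11].

Let $\Gamma$ also denote the integral operator with kernel $\Gamma$ with respect to $\lambda$, and let $\Gamma_k$ be the kernel of its $k$th power. Let $d(y,z)$ be the least $k\ge1$ for which $\Gamma_{2k}(y,z)>0$, or $\infty$ if there is none.

**Lemma 1.** There are $L>0$, $C_0$ and a conull set $Y_0\subset Y$ such that
$$\big|\,L\,d(y,z)-|x_y-x_z|\,\big|\le C_0\qquad(y,z\in Y_0).$$

**Proof of Lemma 1.** Put $\Gamma^y=\Gamma(y,\cdot)\in L^2(\lambda)$. Let $Y_0$ consist of those $y$ for which $\Gamma^y\ne0$ and
$$\lambda\{w:\|\Gamma^w-\Gamma^y\|_2<\varepsilon\}>0\quad\text{for all }\varepsilon>0.$$
This set is $G$-invariant. It is conull by (1) and the separability of $L^2(\lambda)$.

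The function $d$ is symmetric and $G$-invariant. It satisfies the triangle inequality on $Y_0$. Indeed, $\Gamma_{2k}(y,w)=\langle\Gamma_{2k-1}(y,\cdot),\Gamma^w\rangle$ is continuous in $\Gamma^w$. So if $\Gamma_{2k}(y,w)\Gamma_{2l}(w,z)$ is positive for one $w\in Y_0$, it is positive on a set of positive measure.

For $y\in Y_0$, the map $g\mapsto\Gamma^{gy}=\Gamma^y\circ g^{-1}$ is continuous in $L^2$. Hence $d(y,gy)=1$ for $g$ near the identity. Since $G$ is connected, $d(y,gy)$ is bounded on every compact subset of $G$.

Fix $o=(0,\xi_0)\in Y_0$ such that (1) holds for $\xi_0$ and almost every $\eta$. For every $z\in Y_0$,
$$\int\Gamma_2(z,go)\,dg=\int\Gamma(z,w)\Big(\int\Gamma(w,go)\,dg\Big)\lambda(dw)>0.$$
Thus $d(z,go)=1$ for some $g$, and then $|g(0)-x_z|\le2D$. The motion $T_{-x_z}g$ lies in a fixed compact set, so $d(z,T_{x_z}o)$ is bounded uniformly in $z\in Y_0$.

Put $f(t)=d(o,T_{te_1}o)$ for $t\ge0$. Moving the base points of a pair to $0$ and $|x_y-x_z|e_1$, we obtain, uniformly on $Y_0\times Y_0$,
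$$d(y,z)=f(|x_y-x_z|)+O(1).\tag{3}$$
The function $f$ is subadditive and locally bounded. Also $f(t)\ge t/(2D)$ and $|f(s)-f(t)|\le f(|s-t|)$.

Join $o$ to $T_{(s+t)e_1}o$ by a chain in $Y_0$ of $f(s+t)$ steps, with $d=1$ at each step. Each step moves the base point by at most $2D$. Stop when the distance from $0$ first reaches $s$. Then continue until the distance from this stopping point is first at least $t-2D$. The two portions have displacements of lengths within $2D$ of $s$ and of $t$. By (3),
$$f(s)+f(t)\le f(s+t)+O(1).$$
So $f$ is additive up to a bounded error. The limit $\lim_k2^{-k}f(2^kt)$ is then additive and at bounded distance from $f$. Being locally bounded, it equals $t/L$ for some $L>0$. ■

We use the Hyers–Ulam theorem in the form given in Ref. 12: a map $R^n\to R^n$ that changes every distance by at most $\varepsilon$ is uniformly within $2\varepsilon$ of an isometry.

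**Lemma 2.** Let a probability $\pi$ preserve $\Gamma$ and have both marginals equivalent to $\lambda$. Then there is an isometry $I$ such that $|x'-Ix|\le C_1$ almost surely.

**Proof of Lemma 2.** Draw the intermediate points of a chain in pairs from $\pi$. The products of $\Gamma$ along the two resulting chains agree almost surely. Hence $\Gamma_k(y,z)>0$ if and only if $\Gamma_k(y',z')>0$, almost everywhere for $\pi\otimes\pi$. By Lemma 1,
$$\big|\,|x_y-x_z|-|x_{y'}-x_{z'}|\,\big|\le2C_0.$$
Take a typical independent sequence $(y_i,y_i')$ from $\pi$. The points $x_i$ are dense. The inequality holds between any two terms, and between each term and $\pi$-almost every pair.

Put $\psi(x)=x_i'$ for the first $i$ with $|x-x_i|\le1$. Then $\psi$ changes distances by at most $2C_0+2$, and $|x'-\psi(x)|\le2C_0+1$ almost surely. The Hyers–Ulam theorem gives the claim with $C_1=6C_0+5$. ■

Call a Markov kernel $Q$ on $Y$ a *transfer* if $\lambda(dy)Q(y,dy')$ preserves $\Gamma$ and the image measure $\lambda Q$ has a density with respect to $\lambda$ lying between $1/\Lambda$ and $\Lambda$, for some $\Lambda\ge 1$. Motions are transfers, and so are compositions of transfers. Replacing $\lambda$ by an equivalent probability in Lemma 2, we see that every transfer is within $C_1$ of an isometry. It is essential that $C_1$ does not depend on $\Lambda$.

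Let $Q_1,\dots,Q_j$ be transfers. Let $I_i$ be any isometry for which $x'-I_ix$ is essentially bounded under $Q_i$. Put $J_0=\mathrm{id}$ and $J_i=I_iJ_{i-1}$, and let $O_i$ be the linear part of $J_i$. For $h=(h_1,\dots,h_j)\in G^j$ put
$$g_i^h=J_{i-1}h_iJ_{i-1}^{-1}\in G.$$
Let $W_h$ be the transfer that performs $g_1^h,Q_1,\dots,g_j^h,Q_j$ in this order. It is at bounded distance from the isometry $J_jh_j\cdots h_1$. Two isometries at bounded distance differ by a translation. So Lemma 2 allows us to fix a vector $e(h)$ such that
$$|J_j^{-1}x'-h_j\cdots h_1x-e(h)|\le C_1\quad\text{almost everywhere under }W_h.\tag{4}$$
We identify $v=(v_1,\dots,v_j)$ with the tuple of translations $(T_{v_1},\dots,T_{v_j})$.

**Lemma 3.** For all $v$ we have $|e(v)-e(0)|\le C_2$. The constant $C_2$ does not depend on $j$, on the $Q_i$ or on the $I_i$.

**Proof of Lemma 3.** For $q\in R^n$ put $h^{(q)}=(T_{-q}h_iT_q)_{i\le j}$. This is the tuple $h$ as seen from $q$. We first prove the following.

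(∗) Each $v$ has a neighbourhood $\mathcal N$ in $G^j$ such that $|e(h)-e(v)|\le2C_1+2D+3$ whenever $h^{(q)}\in\mathcal N$ for some $q$.

Let $\Lambda$ be a common constant for the $Q_i$. A transfer acts on functions by $Qf(y)=\int f(y')Q(y,dy')$, and each $Q_i$ has norm at most $\Lambda$ in $L^1(\lambda)$. If $\gamma$ is the density of $\lambda Q$ and $f$ is bounded, then for almost every $(y,y')$,
$$\Gamma f(y')=\iint\Gamma(y',z')\frac{f(z')}{\gamma(z')}\,Q(z,dz')\lambda(dz)=\Gamma\big(Q(f/\gamma)\big)(y).$$
Consequently
$$Q\Gamma f=\Gamma Q(f/\gamma).\tag{5}$$

Fix $v$. For a given $q$, put $q^*=J_j(q+\sum v_i+e(v))$. Let $f$ be the indicator of $B(q^*,C_1+1+D)\times M$, and let $F=\Gamma f$. Then $F$ vanishes outside $B(q^*,C_1+1+2D)\times M$. On $B(q^*,C_1+1)\times M$ it equals $\Gamma1$, which depends only on $\xi$ and is positive almost everywhere.

Let $E=B(q,1)\times M$. By (4), $W_v$ carries the restriction of $\lambda$ to $E$ into a measure on $B(q^*,C_1+1)\times M$. That measure has mass $\lambda(E)$ and density at most $\Lambda^j$. For a small $t>0$ independent of $q$, at least half of this mass therefore lies in $\{\Gamma1\ge t\}$. Hence
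$$\int_EW_vF\,d\lambda\ge\delta,\tag{6}$$
where $\delta>0$ does not depend on $q$.

Let $F_i(y)$ be the expected value of $F$ after performing $Q_i,g_{i+1}^v,Q_{i+1},\dots,g_j^v,Q_j$, starting from $y$. Replacing the motions one at a time gives
$$\|W_hF-W_vF\|_1\le\Lambda^j\sum_{i=1}^j\|F_i\circ g_i^h-F_i\circ g_i^v\|_1.\tag{7}$$
By (5), $F_i=\Gamma f_i$ with $0\le f_i\le\Lambda^j$. The function $f_i$ vanishes almost everywhere outside $B(J_{i-1}q,\rho)\times M$, with $\rho$ independent of $q$. This is because the transfer just performed is at bounded distance from $J_jJ_{i-1}^{-1}$.

The operator $\Gamma$ from $L^2(B(0,\rho)\times M)$ to $L^2(B(0,\rho+D)\times M)$ is Hilbert–Schmidt. So the functions $\tilde F_i=F_i\circ T_{J_{i-1}q}$ lie in a compact subset of $L^1(\lambda)$ that does not depend on $q$. The $i$th norm on the right of (7) equals
$$\big\|\tilde F_i\circ(O_{i-1}h_i^{(q)}O_{i-1}^{-1})-\tilde F_i\circ(O_{i-1}T_{v_i}O_{i-1}^{-1})\big\|_1.$$
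The action of $G$ on $L^1(\lambda)$ is isometric and strongly continuous, hence uniformly continuous on that compact subset. We can therefore choose $\mathcal N$, independently of $q$, so that $h^{(q)}\in\mathcal N$ implies
$$\|W_hF-W_vF\|_1<\delta,\qquad\Big|h_j\cdots h_1q-q-\sum v_i\Big|\le1.$$
By (6) we then have $\int_EW_hF\,d\lambda>0$. Thus, under $W_h$, a set of pairs of positive measure satisfies $|x-q|\le1$ and $|x'-q^*|\le C_1+1+2D$. Substituting such a pair in (4) proves (∗).

Now let $w_1,\dots,w_j$ be orthogonal to a unit vector $u$. Put $\Omega_i=uw_i^{\mathsf T}-w_iu^{\mathsf T}$, a skew matrix with $\Omega_iu=-w_i$. Consider the motions
$$h_i(x)=v_i+tu+e^{\Omega_i/t}(x-tu).$$
As $t\to\infty$, we have $h^{(0)}\to v+w$ and $h^{(tu)}\to v$. Applying (∗) twice to the same $h$ gives
$$|e(v+w)-e(v)|\le2(2C_1+2D+3).$$
Since $n\ge2$, every tuple of vectors is the sum of a tuple orthogonal to $e_1$ and a tuple orthogonal to $e_2$. The lemma follows with $C_2=4(2C_1+2D+3)$. ■

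**Proof of Theorem 1.** Let $\pi\in\Pi$, and let $p,p'$ be the densities of $P,P'$. Lemma 2 gives, for $\pi$-almost all pairs,
$$P(B(x,1))\le P'(B(x',1+2C_1)),$$
and the same with the two sides exchanged. Hence $p(x)/p'(x')$ lies almost surely between two positive constants.

Let $Q_\pi$ be the conditional law of $y'$ given $y$. Then $\lambda(dy)Q_\pi(y,dy')=\pi/p(x)$, while the second marginal of $\pi/p'(x')$ is $\lambda$. So $Q_\pi$ is a transfer. Let $I_\pi$ be the isometry for which $x'-I_\pi x$ is bounded and has $\pi$-mean zero.

Given $\pi_1,\dots,\pi_j\in\Pi$, use the notation of Lemma 3 with $Q_i=Q_{\pi_i}$ and $I_i=I_{\pi_i}$. Define a chain as follows. Draw $\xi_0$ from $\nu$. At step $i$, draw $x_i$ independently of the past from the law $P$ belonging to $\pi_i$. Then draw $(x_i',\xi_i)$ from $Q_i((x_i,\xi_{i-1}),\cdot)$. By induction, each $\xi_i$ has law $\nu$ and the pair $((x_i,\xi_{i-1}),(x_i',\xi_i))$ has law $\pi_i$. The sum
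$$S_j=\sum_{i=1}^j\big(J_i^{-1}x_i'-J_{i-1}^{-1}x_i\big)=\sum_{i=1}^jO_i^{-1}(x_i'-I_ix_i)$$
therefore has mean zero. We claim that
$$|S_j|\le C_3:=2(C_1+C_2)\quad\text{almost surely}.\tag{8}$$

To prove this, run $W_v$ from $(x_0',\xi_0)$, where $x_0',v_1,\dots,v_j$ are independent standard Gaussian vectors, independent of $\xi_0$. The base point passed to $Q_i$ is now $x_i=x_{i-1}'+O_{i-1}v_i$. The sum telescopes to
$$S_j=J_j^{-1}x_j'-x_0'-\sum v_i.$$
By (4), Lemma 3 and Fubini's theorem, it is almost surely within $C_1+C_2$ of $e(0)$. In this run each $x_i$ has an everywhere positive density given the past. The law of the original chain is thus absolutely continuous with respect to the law of this run, and the same bound holds for it. Together with $\mathbb ES_j=0$, this gives (8).

Next we use the classical principle that bounded sums come from a coboundary [13]. Fix a finite non-empty set $\Pi_0\subset\Pi$, and choose the $\pi_i$ independently and uniformly from it. Define a continuous affine map on $L^2(\nu;R^n)$ by
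$$\mathcal T\psi(\xi)=\mathbb E\big[I_1^{-1}(x_1'+\psi(\xi_1))-x_1\mid\xi_0=\xi\big].$$
Then $\mathcal T^j0=\mathbb E[S_j\mid\xi_0]$ is bounded by $C_3$. A weak limit point $\psi$ of the Cesàro means of this sequence satisfies $\mathcal T\psi=\psi$ and $|\psi|\le C_3$. The variables
$$\Delta_i=I_i^{-1}(x_i'+\psi(\xi_i))-x_i-\psi(\xi_{i-1})$$
are then identically distributed martingale differences, and
$$\sum_{i=1}^jO_{i-1}^{-1}\Delta_i=S_j+O_j^{-1}\psi(\xi_j)-\psi(\xi_0).$$
The matrix $O_{i-1}$ is determined before step $i$, so the summands are orthogonal in $L^2$. Hence $j\,\mathbb E|\Delta_1|^2\le9C_3^2$ for all $j$, and $\Delta_1=0$. Thus $\psi$ satisfies (2) for every $\pi\in\Pi_0$.

For each $\pi$, the solutions of (2) bounded by $C_3$ form a closed bounded convex subset of $L^2(\nu;R^n)$, which is weakly compact. We have shown that these sets have the finite intersection property. So one function $\varphi$ satisfies (2) for all $\pi\in\Pi$.

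The coupling $y'=Ry$ belongs to $\Pi$ and has $I_\pi=R$. This gives $\varphi(R\xi)=R\varphi(\xi)$ almost everywhere. The law $\kappa$ of $\varphi(\xi)$ is therefore invariant under $SO(n)$, and hence under $O(n)$. By (2),
$$P'*\kappa=(I_\pi P)*\kappa.$$
The Fourier transform of $\kappa$ is real analytic and equals 1 at the origin, so it is non-zero on a dense set. It follows that $P'=I_\pi P$. ■

## 5. THE INDUCTION ALTERNATIVE

We return to the setting of Sections 2 and 3. Let $\operatorname{dist}(P,P')$ be the infimum, over isometries $I$, of the Prokhorov distance between $IP$ and $P'$.

**Theorem 2.** Let $n\ge2$, and let $\nu$ be an error law.

(a) If $\nu$ is loose, then for each $m$ the conclusion of any invariant method has the same distribution for all absolutely continuous $P$.

(b) If $\nu$ is entangling, there is a bounded Borel map $\varphi:M\to R^n$ for which the following holds. Call $c_i=x_i+\varphi(\xi_i)$ the *centre* of the $i$th object. One invariant method produces laws $\hat P_m$ and numbers $\hat\rho_m(i,j)$ such that, for every moderate $P$ and all fixed $i,j$,
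$$\operatorname{dist}(\hat P_m,P)\to0,\qquad\hat\rho_m(i,j)\to|c_i-c_j|$$
in probability.

(c) If $\xi=RK$, where $K\in M$ is arbitrary and $R$ is uniform in $SO(n)$, then exactly one of (a) and (b) applies. In case (b), $\varphi(RK)=Rc$ almost surely for a fixed vector $c$.

The centres cannot in general be replaced by the $x_i$. For example, if $K$ is a sphere with centre $c\ne0$, the record depends only on $x+Rc$.

For the next two lemmas let $\nu$ be entangling. Take $\varphi$ from Theorem 1 and put $Z=|c_1-c_2|$. Let $H_m$ be the list of those $r$-element subsets of $\{1,\dots,m\}$ whose records form a tangle, and let $H=\bigcup_m H_m$. Every function of $H_m$ is invariant.

Let $\theta(P)=(\theta_l(P))_{l\ge1}$, where $\theta_l(P)$ is the law of $H_l$. We compare such sequences by
$$\|\theta-\theta'\|=\sum_l2^{-l}\|\theta_l-\theta_l'\|_{TV}.$$
The first lemma passes from equality of laws to a coupling, as is customary for graph limits [14].

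**Lemma 4.** If $P,P'$ are moderate and $\theta(P)=\theta(P')$, then an isometry carries $P$ to $P'$. Moreover, $Z$ is almost surely a function of $H$, the same function under both laws.

**Proof of Lemma 4.** The measure $P\otimes\nu$ is equivalent to $\lambda$. So, almost surely, for $i\ne j$ we have $\Gamma(y_i,y_j)=1$ exactly when some member of $H$ contains $i$ and $j$. The same holds under $P'$.

Draw $H$ from its common law. Given $H$, draw sequences $(y_i)$ and $(y_i')$ independently from their conditional laws under $P$ and $P'$. The sequence of pairs $(y_i,y_i')$ is exchangeable. By de Finetti's theorem its terms are conditionally independent with a common random law $\pi$. The law of large numbers shows that the marginals of $\pi$ are $P\otimes\nu$ and $P'\otimes\nu$. Also $\Gamma(y_1,y_2)=\Gamma(y_1',y_2')$ almost surely. Hence $\pi\in\Pi$ almost surely.

Theorem 1 now gives the isometry and the equality $Z=Z'$. Two variables that are equal and conditionally independent given $H$ are functions of $H$. ■

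**Lemma 5.** Let $P_k\in\mathcal P_a$, let $P$ be moderate, and let $\theta(P_k)\to\theta(P)$. Then $P\in\mathcal P_a$ and $\operatorname{dist}(P_k,P)\to0$. Also $\mathbb E_{P_k}\Psi(H_l,Z)\to\mathbb E_P\Psi(H_l,Z)$ for every $l$ and every bounded Borel $\Psi$.

**Proof of Lemma 5.** By Lemma 1, $d(y_1,y_2)<\infty$ almost surely. The $\Gamma$-chains of a suitable length from $y_1$ to $y_2$ thus have positive probability under $P$, and one of them occurs in the sample. So the probability that 1 and 2 are connected in the hypergraph $H_l$ tends to 1 as $l\to\infty$.

Such a connection implies $|x_1-x_2|\le2rl$. Since $\theta(P_k)\to\theta(P)$, the laws of $x_1-x_2$ under the $P_k$ are tight. Translate each $P_k$ so that every coordinate has median zero. This does not change the law of $(H,Z)$, and it makes the sequence $P_k$ tight.

Let $P_\infty$ be any subsequential weak limit. The densities are uniformly bounded, so along the subsequence they converge weak-$*$ in $L^\infty$, and $P_\infty\in\mathcal P_a$. For the same reason the finite product laws converge on all bounded Borel functions. Hence $\theta(P_\infty)=\theta(P)$, and the expectations of $\Psi(H_l,Z)$ converge to their value under $P_\infty$. By Lemma 4, $P$ is an isometric image of $P_\infty$, and $(H,Z)$ has the same law under both. All the assertions follow. ■

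**Proof of Theorem 2.** For (a), let $P,P'$ be absolutely continuous. Draw points $x_i$ from $P$ and $x_i'$ from $P'$, and use the same independent errors $\xi_i$ for both protocols. Both protocols are almost surely split. By Statement 1 a homeomorphism carries one to the other, so an invariant method draws the same conclusion from them.

For (b), put $m'=\lfloor m/2\rfloor$. Using only the last $m'$ records, estimate each $\theta_l(P)$, $l\le m'$, by the frequencies observed in disjoint blocks of $l$ records. Fill in the remaining terms arbitrarily, and call the result $\hat\theta$. Each $H_l$ has finitely many values. By Chebyshev's inequality there are numbers $\varepsilon_m\to0$, independent of $P$, such that the event
$$E_m=\{\|\hat\theta-\theta(P)\|\le\varepsilon_m\}$$
has probability tending to 1.

Take the least $a$ for which the set
$$\mathcal C_m=\{P^*\in\mathcal P_a:\|\theta(P^*)-\hat\theta\|\le\varepsilon_m\}$$
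is non-empty, and choose $\hat P_m\in\mathcal C_m$. If there is no such $a$, give an arbitrary fixed answer. Next choose a function $f$ which minimizes, to within $1/m$, the quantity
$$\sup_{P^*\in\mathcal C_m}\mathcal R(f,P^*),\qquad\text{where }\ \mathcal R(f,P^*)=\mathbb E_{P^*}\min(1,|f(H_{m'})-Z|).$$
Put $\hat\rho_m(1,2)=f(H_{m'})$. For other distinct $i,j\le m'$, renumber the first $m'$ records so that $i,j$ come first. For the remaining pairs put $\hat\rho_m=0$. All choices are made as functions of $\hat\theta$, so the conclusions depend only on the finite list $H_m$. The method is therefore Borel and invariant.

Fix a moderate $P$, and let $a_0$ be the least index with $P\in\mathcal P_{a_0}$. On $E_m$ we have $a\le a_0$, and $\|\theta(P^*)-\theta(P)\|\le2\varepsilon_m$ for all $P^*\in\mathcal C_m$. Apply Lemma 5 to arbitrary sequences of such $P^*$. It shows that $\sup_{\mathcal C_m}\operatorname{dist}(P^*,P)\to0$ uniformly on $E_m$, which proves the first convergence. It also shows that $a<a_0$ is impossible on $E_m$ for large $m$, since otherwise $P\in\mathcal P_{a_0-1}$. Thus $P\in\mathcal C_m$ on $E_m$ for large $m$.

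Let $\varepsilon>0$. By Lemma 4 and martingale convergence, some function $f_0$ of a fixed $H_l$ has $\mathcal R(f_0,P)<\varepsilon$. By Lemma 5, $\sup_{\mathcal C_m}\mathcal R(f_0,P^*)<2\varepsilon$ on $E_m$ for large $m$. The chosen $f$ then has $\mathcal R(f,P)\le2\varepsilon+1/m$. Its choice is independent of the first $m'$ objects, so the second convergence follows.

For (c), use Statement 3. By Theorem 1 and Fubini's theorem, there is $R_0$ such that $\varphi(RR_0K)=R\varphi(R_0K)$ for almost all $R$. Take $c=R_0^{-1}\varphi(R_0K)$. ■

**Consequence 1.** Suppose that the instrument also displaces each record by an independent vector whose law $\sigma$ has density proportional to $e^{-|x|}$. If $\nu$ is entangling, one invariant method recovers **every** probability law $P_0$ of the features, up to an isometry and in probability. If $\nu$ is loose, the distribution of the conclusions of an invariant method does not depend on $P_0$.

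Indeed, the base points have law $P_0*\sigma\in\mathcal P_3$, so Theorem 2 applies. In the entangling case, choose a law $P_m^0$ minimizing, to within $1/m$, the Prokhorov distance between $P_m^0*\sigma$ and $\hat P_m$. Since $\sigma$ is $O(n)$-invariant, $(I_mP_m^0)*\sigma\to P_0*\sigma$ in probability for suitable isometries $I_m$. The Fourier transform $(1+|t|^2)^{-(n+1)/2}$ of $\sigma$ has no zeros. Lévy's continuity theorem then gives $I_mP_m^0\to P_0$ in probability.

**Consequence 2.** Let $\nu$ be entangling, and let each object carry a label 0 or 1. Suppose the labelled objects are independent and identically distributed, with marginal $P\otimes\nu$ for a moderate $P$. One invariant recognition rule has, for every such distribution, an error probability whose upper limit is at most the Bayes risk of predicting the label from the centre.

To see this, divide the sample into two halves. Adjoin the object to be recognized to the first half, and estimate its distances to the first $N$ objects there. Take a majority vote among the $\lceil\sqrt N\rceil$ nearest. The centres have a density, so ties in distance have probability zero. For fixed $N$, this rule therefore agrees with the exact nearest-neighbour rule with probability tending to 1. The risk of the exact rule tends to the Bayes risk as $N\to\infty$, by Stone's theorem [15]. Now choose $N\le\sqrt m$ with the fewest errors on the second half. By Hoeffding's inequality, this choice costs $o(1)$ in risk compared with any fixed $N$.

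The condition $n\ge2$ cannot be dropped. On the line, let $K=[-\frac12,\frac12]$. The records meet with positive probability, so $\nu$ is not loose. But $x\mapsto x+\frac1{10}\sin2\pi x$ carries unit intervals to unit intervals. It changes a moderate law of their midpoints into another one, which in general is not an isometric image of the first.

## 6. THE DIMENSION THRESHOLD

It remains to find out which case holds for the natural kinds of record.

**Theorem 3.** Let $n\ge2$, and let $\nu$ be an error law.

(a) Suppose $\xi$ is almost surely a closed smooth $k$-dimensional submanifold. Then $\nu$ is entangling if $n\le2k+1$, and loose otherwise.

(b) Suppose $\xi$ is almost surely a smoothly embedded closed $k$-dimensional disc. Then $\nu$ is entangling if $n\le2k$, and loose otherwise.

(c) Suppose $\xi$ is the trace of a Brownian motion started at 0 and stopped on the unit sphere. Then $\nu$ is entangling if $n\le3$, and loose otherwise.

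The following lemma uses the standard device of pushing a set towards a dual skeleton.

**Lemma 6.** Let $n\ge2k+2$. A finite family of pairwise disjoint compact sets $A_i\subset R^n$ of zero $(k+1)$-dimensional Hausdorff measure is split.

**Proof of Lemma 6.** Let $A=\bigcup A_i$. Choose $\varepsilon$ so that the distances between the $A_i$ exceed $4\varepsilon\sqrt n$. The projection of $A$ on each $(k+1)$-dimensional coordinate plane is null. After a translation, therefore, no point of $A$ has $k+1$ coordinates in $\varepsilon\mathbb Z$. By compactness, for some $\delta>0$ no point of $A$ has $k+1$ coordinates within $\delta$ of $\varepsilon\mathbb Z$.

Let $\Sigma$ be the set of points having at least $n-k$ coordinates in $\varepsilon(\mathbb Z+\frac12)$. It is a locally finite union of $k$-planes. Let $\Sigma_i$ be the part of $\Sigma$ at distance at most $2\varepsilon\sqrt n$ from $A_i$. These compact sets are disjoint.

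For $0<\tau<\varepsilon$, take an increasing homeomorphism of the line which fixes $\varepsilon\mathbb Z$ and sends every point farther than $\delta$ from $\varepsilon\mathbb Z$ to within $\tau$ of $\varepsilon(\mathbb Z+\frac12)$. Applied to every coordinate, it gives a homeomorphism $F$ of $R^n$ with $F(A_i)$ within $\tau\sqrt n$ of $\Sigma_i$.

The difference sets $\Sigma_i-\Sigma_j$ lie in finitely many affine planes of dimension at most $2k\le n-2$, hence in finitely many linear hyperplanes. Choose a unit vector $u$ outside these hyperplanes. The orthogonal projections of the $\Sigma_i$ on $u^\perp$ are then disjoint. For small $\tau$, so are those of the $F(A_i)$.

Take a continuous function $f$ on $u^\perp$ which is constant on each of the latter projections, with widely separated values. The shear $x\mapsto x+f(x-\langle x,u\rangle u)u$ puts the sets $F(A_i)$ into disjoint open slabs, which are cells. ■

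**Proof of Theorem 3.** To prove that $\nu$ is entangling, it is enough to find, for almost all $(\xi,\eta)$, a set of motions $g$ of positive measure for which $\xi$ and $g\eta$ are not split. In that case $r=2$.

Consider (a) and (b). If $n\le2k$, some motion makes $\xi$ and $g\eta$ meet transversally at an interior point. They still meet for all nearby motions, so $\nu$ is entangling.

If $n>2k$, the set $\xi-\eta$ is Lebesgue null, so almost every family of records is disjoint. A smooth disc has arbitrarily small cell neighbourhoods, namely tubular neighbourhoods of slightly larger open discs. This proves (b). Lemma 6 proves (a) for $n\ge2k+2$.

Let $n=2k+1$ in (a), so that $k\ge1$. Take points $s_0\in\xi$ and $t_0\in\eta$ farthest from the origin, and put $u=s_0/|s_0|$. Choose a motion $g$ with $gt_0=s_0$ whose linear part sends $t_0/|t_0|$ to $-u$ and makes the two tangent planes complementary in $u^\perp$. The map
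$$\Phi(s,t)=s-gt,\qquad(s,t)\in\xi\times\eta,$$
satisfies $\langle\Phi,u\rangle<0$ except at $(s_0,t_0)$. At that point it is an immersion with tangent space $u^\perp$. So for small $\varepsilon>0$ the ray $\{\tau u:\tau\ge-\varepsilon\}$ has the single preimage $(s_0,t_0)$, and the intersection is transversal.

The Gauss map $(\Phi+\varepsilon u)/|\Phi+\varepsilon u|$ from $\xi\times\eta$ to $S^{n-1}$ therefore has degree 1 modulo 2. In other words, $\xi$ and $T_{-\varepsilon u}g\eta$ have odd linking number, and this persists for nearby motions. For a split pair the degree is 0: contracting $\xi$ inside its cell deforms the Gauss map into a smooth map of $t$ alone, which is not onto. This completes (a).

For (c), let $n\le3$. Let $\alpha,\beta$ be the occupation measures over the time interval $[0,1]$ of the independent, unstopped Brownian motions that generate $\xi,\eta$. Then
$$\mathbb E|\hat\alpha(\omega)|^2=\int_0^1\!\!\int_0^1e^{-|\omega|^2|s-t|/2}\,ds\,dt\le\min(1,4|\omega|^{-2}).$$
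Hence $\mathbb E\int|\hat\alpha|^2|\hat\beta|^2\,d\omega<\infty$. Almost surely, the image of $\alpha\otimes\beta$ under subtraction is thus absolutely continuous. It gives positive mass to $\xi-\eta$, so this set has positive volume. By isotropy and Fubini's theorem, the same is true of $\xi-R\eta$ for almost all $R$. For $v\in\xi-R\eta$ the sets $\xi$ and $v+R\eta$ meet, so $\nu$ is entangling.

Let $n\ge4$. Independent Brownian paths from distinct points are almost surely disjoint [16, Chapter 9]. A Brownian path over a bounded time interval has finite Hausdorff measure for the gauge $t^2\log\log(1/t)$ [17], and hence zero two-dimensional Hausdorff measure. Lemma 6 with $k=1$ shows that $\nu$ is loose. ■

Thus the requirement of invariance under all homeomorphisms is not paradoxical in itself. In the families considered here it rules out induction exactly when the records can be pulled apart. In $R^3$, for instance, points and smooth arcs tell an invariant method nothing about a moderate law $P$, while loops and Brownian traces determine it up to an isometry. The a priori knowledge that makes this possible concerns the instrument: in some language, which need not be known, its errors are independent of the objects and follow the isotropic law $\nu$.

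The results have limits. The alternative is exhaustive for a fixed shape and for the families of Theorem 3, but not for all error laws. A mixture of points and balls is neither loose nor entangling. Without the displacement of Consequence 1, we have not proved recovery of laws that are not moderate, such as Gaussian ones. We give no rate of convergence, and we do not claim that the method is effective in the sense of Ref. 3.
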